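# Optimal control of three or more coupled spinning particles: rational non-integrability, and chaos for three identical spins

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-energy control of two identical classical spins by a uniform magnetic field and a scalar coupling is known to be completely integrable. The same problem is studied here for $N$ spins, each coupling being an independent control.

For three identical unit spins with a connected coupling graph and total spin of length $0<\rho<3$, steering a non-collinear configuration modulo rotations is reduced to a geodesic problem on an almost-Riemannian surface. Between non-coplanar shapes of the same handedness the optimal control is shown to be unique.

For $\rho=1$ the surface is a pair of pants, and at each coplanar instant one particle carries the whole spin. Every bi-infinite sequence of carriers is realised by an extremal, provided it has no immediate repetition and uses all three particles in every tail. Positive topological entropy is deduced for connected networks of three or four identical spins, and for uniform chains of identical spins whose length is divisible by 3 or 4.

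Finally, for arbitrary spin lengths, magnetic moments and weights in the cost, complete integrability by rational functions is shown to fail as soon as one particle is coupled to two others. For equal magnetic moments the converse also holds.

## 1. Introduction

This article concerns the optimal control of classical spins that interact through adjustable isotropic couplings. Its starting point is the work of Delgado-Téllez, Ibort, Rodríguez de la Peña and Salmoni [1], who derived the control equations of two such particles from a degenerate Lagrangian and applied Pontryagin's Maximum Principle (PMP). For identical particles they found that the extremal equations are completely integrable and that the angle between the spins cannot be changed. They closed by proposing an extension to chains.

With a third identical particle the couplings can alter the shape of the configuration. The quantum version of this fact underlies computation with the exchange interaction alone [2]. It is therefore natural to ask what the cheapest way to change the shape is, and whether integrability survives.

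Much is known when the couplings are constant. Steinigeweg and Schmidt [3] described classes of integrable spin systems. Schmidt [4] integrated the general spin triangle, using the shape variables adopted below. On the control side, Khaneja, Glaser and Brockett [5] solved time-optimal problems for three quantum spins with fixed couplings and local controls. Malikis and Cheianov [6] constructed integrable quantum brachistochrone problems and gave numerical evidence of chaos in others. Montgomery, Shapiro and Stolin [7] exhibited a Carnot group whose geodesic flow is not algebraically integrable. We know of no earlier result on the problem of [1] with more than two particles.

We show that, although three spins with constant couplings form an integrable system, the optimal control problem for three identical coupled spins is chaotic. The reason is topological. When the total spin has the length of a single spin, three collinear states can be approached only at infinite cost, and the space of shapes becomes a thrice-punctured sphere.

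The closest precedent is Montgomery's study of the three-body problem with inverse-square potential [8]. From it we borrow the coding by crossings of the equator, the use of reflections, and the observation that a path displaying all three symbols must visit a compact set. The passage to limits of minimisers goes back to Morse [9]. In contrast with [8], our metric is singular along the whole equator, being almost-Riemannian in the sense of [10], and its energy levels have non-compact fibres there.

The Hamiltonian of this pair of pants reappears, through a complex scaling limit, in every network in which some particle has two neighbours. This leads to a classification: for equal magnetic moments, the rationally integrable networks are exactly those made of isolated particles and isolated pairs. In particular, the system of [1] is the only rationally integrable chain with more than one particle.

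The problem is formulated in Sect. 2. Three identical particles are treated in Sect. 3, which contains the results on optimal trajectories (Theorem 1), symbolic dynamics (Theorem 2) and entropy (Theorem 3). The classification (Theorem 4) occupies Sect. 4.

## 2. The control equations of a network of spinning particles

Consider spins $S_1,\dots,S_N\in\mathbb R^3$ with lengths $|S_i|=\lambda_i>0$ and magnetic moments $\mu_i\in\mathbb R$. Written for $N$ particles, the reduced Euler-Lagrange equations of [1] are
$$\dot S_i=\mu_i\,S_i\times B+\sum_{j\ne i}\kappa_{ij}\,S_i\times S_j,\qquad \kappa_{ij}=\kappa_{ji}. \tag{2.1}$$

Fix weights $w_{ij}=w_{ji}\ge0$. Two particles are *coupled* if $w_{ij}>0$, and this defines the coupling graph. For uncoupled pairs we set $\kappa_{ij}=0$. The field $B$ and the remaining $\kappa_{ij}$ are unrestricted controls, and the objective functional is
$$J=\frac12\int_0^T\Big(|B|^2+\sum_{i<j,\ w_{ij}>0}\frac{\kappa_{ij}^2}{w_{ij}}\Big)dt. \tag{2.2}$$

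The case $N=2$, $w_{12}=1$ is that of [1]. The particles are *identical* if all $\lambda_i=1$ and all $\mu_i$ agree. A *uniform chain* has $w_{i,i+1}=1$ and no other couplings.

Let $X_{ij}$ be the vector field multiplying $\kappa_{ij}$ in (2.1). Let $P_i\perp S_i$ be the costates, and put $L_i=P_i\times S_i$ and
$$h_{ij}=\langle P,X_{ij}\rangle=L_i\cdot S_j+L_j\cdot S_i .$$
PMP gives the feedback law $B=\sum\mu_iL_i$, $\kappa_{ij}=w_{ij}h_{ij}$, and the Hamiltonian with $2N$ degrees of freedom
$$H=\frac12\Big|\sum_i\mu_iL_i\Big|^2+\frac12\sum_{i<j}w_{ij}h_{ij}^2 . \tag{2.3}$$

The word *extremal* will mean normal extremal, that is, a solution of Hamilton's equations. The following standard facts hold for any Hamiltonian $\frac12\sum w_a\langle P,Y_a\rangle^2$ built from real or holomorphic vector fields $Y_a$.

**Lemma 1.** *(a) Suppose that the $Y_a$ project under a submersion $\pi$. If $p(t)$ is an extremal of the projected system, then $\pi^*p(t)$ is an extremal along any lifted trajectory with the same controls.*

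*(b) Suppose that the $Y_a$ are tangent to a submanifold. Every extremal of the restricted system extends to an extremal of the full system with the same trajectory and controls.*

*Proof.* An extremal is a covector transported by the flow of $\sum\kappa_a(t)Y_a$ and satisfying $\kappa_a=w_a\langle P,Y_a\rangle$. Both conditions are compatible with pull-back and with restriction of covectors. In (b), extend the initial covector arbitrarily and transport it. ∎

## 3. Extremal solutions for three identical spinning particles

In Sects. 3.1–3.3 there are three identical particles and the coupling graph is connected. The indices $(i,j,k)$ run over cyclic permutations of $(1,2,3)$, and we write $X_k=X_{ij}$ and $w_k=w_{ij}$. At least two of the $w_k$ are positive.

### 3.1. Reduction to the surface of shapes

The *shape* of a configuration is its class modulo $SO(3)$. As in [4], it is described by $c_k=S_i\cdot S_j$ and $v=S_1\cdot(S_2\times S_3)$. These satisfy
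$$v^2=W(c):=1-c_1^2-c_2^2-c_3^2+2c_1c_2c_3 ,$$
where $W$ is the Gram determinant. The sign of $v$ is the *handedness*. Direct differentiation gives
$$X_kc_i=-v,\qquad X_kc_j=v,\qquad X_kc_k=0,\qquad X_kv=\tfrac12(\partial_jW-\partial_iW). \tag{3.1}$$

The magnetic field rotates the configuration rigidly. Hence $\rho=|S_1+S_2+S_3|$, which satisfies $\rho^2=3+2\sum c_k$, is conserved under all controls.

Fix $0<\rho<3$ and let $\Sigma_\rho$ be the surface of non-collinear shapes with this value of $\rho$. In the plane $\sum c_k=(\rho^2-3)/2$, the positive definite Gram matrices form a bounded convex domain $D_\rho$. The surface $\Sigma_\rho$ consists of two copies of $D_\rho$ glued along the *equator* $v=0$ of coplanar shapes. Collinear configurations have $\rho=1$ or $\rho=3$, so $\Sigma_\rho$ is a sphere when $\rho\neq1$.

For $\rho=1$ put $x_k=(1+c_k)/2$. Then
$$x_1+x_2+x_3=1,\qquad W=16\,x_1x_2x_3 . \tag{3.2}$$
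Thus $D_1$ is a triangle, its vertices are the three collinear shapes, and $\Sigma_1$ is a sphere with three punctures.

The *shape problem* consists in minimising $J$ between two given points of $\Sigma_\rho$. Its solutions have $B=0$. They are the constant-speed length minimisers of the sub-Riemannian structure generated by the fields $\sqrt{w_k}X_k$.

Off the equator, the Hamiltonian of the shape problem is
$$\mathcal H=\tfrac12W(c)\,Q(p),\qquad Q(p)=\sum_kw_k(p_j-p_i)^2 . \tag{3.3}$$
The form $Q$ is positive definite on the covectors of the plane, so it is dual to a Euclidean metric $g_0$. Each copy of $D_\rho$ therefore carries the Riemannian metric $g=g_0/W$.

Incidentally, if $c_k=m+y_k$ with $\sum y_k=0$, then
$$W=(1-m)^2(1+2m)-(1+m)\sum y_k^2+2y_1y_2y_3 .$$
For equal weights, $g$-length is thus proportional to the travel time of a bead of fixed energy in a Hénon-Heiles potential, and the extremals are its brachistochrones.

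We use the basic theorems of sub-Riemannian geometry as presented in [11]. Bracket-generating fields on a connected manifold define a distance that induces its topology. If closed balls are compact, minimisers exist. Every minimiser has a normal or an abnormal lift.

**Lemma 2.** *The structure on $\Sigma_\rho$ is bracket generating, its closed balls are compact, and $v\mapsto-v$ is an isometry. Every non-constant minimiser of constant speed is the projection of a unique extremal. Along an extremal with $\mathcal H>0$ one has $\dot v\ne0$ whenever $v=0$.*

*Proof.* At a point of the equator there is a linear relation $\sum n_kS_k=0$, unique up to scale, with at least two non-zero coefficients. The adjugate of the Gram matrix is a non-zero multiple of $nn^T$. Hence the derivatives $\partial_kW$ are proportional to the products $n_in_j$. They can all be equal only if $n_1=n_2=n_3$, which would give $\rho=0$. So $dW\neq0$ on the plane containing $D_\rho$.

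We may therefore use local coordinates $(v,y)$ on $\Sigma_\rho$, where $y$ is linear in $c$ and $dy$ is independent of $dW$ on that plane. By (3.1),
$$X_k=f_k\,\partial_v+v\,g_k\,\partial_y .$$
Here $f_k$ is even in $v$, the $g_k$ are constants, and $f_kg_l-f_lg_k\ne0$ for $k\ne l$. The last expression equals $[X_k,X_l]y$, which proves the bracket condition. The reflection $v\mapsto -v$ sends $X_k$ to $-X_k$, so it is an isometry.

A curve with an abnormal lift must lie in the equator. There $\dot y=0$, so the curve is constant. The normal lift is unique because off the equator the velocity determines the covector. At $v=0$, Hamilton's equations give $\dot v^2=2\mathcal H\sum w_kf_k^2>0$.

Compactness of balls needs proof only for $\rho=1$. In that case
$$|X_l(1-x_k)|\le |v|/2\le2\sqrt{x_ix_j}\le 1-x_k .$$
The functions $\log(1-x_k)$ are therefore Lipschitz, and the punctures are at infinite distance. ∎

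### 3.2. Optimal trajectories between two shapes

The function $\log\det$ is strictly concave on positive definite matrices. If $\Delta$ is the Laplacian of $g_0$, the Gaussian curvature of $g$ consequently satisfies
$$K=\tfrac12\,W\,\Delta\log W<0 . \tag{3.4}$$

**Theorem 1.** *Consider three identical particles with a connected coupling graph, and let $0<\rho<3$.*

*(a) Any two shapes in $\Sigma_\rho$ are joined by an optimal trajectory. If it is not constant, it is coplanar at no more than one instant of $(0,T)$.*

*(b) Between two non-coplanar shapes in $\Sigma_\rho$ of the same handedness, the optimal control is unique. Every extremal of the shape problem is globally optimal on any compact interval on which it is never coplanar.*

*Proof.* Existence follows from Lemma 2. Suppose that a non-constant minimiser has $v=0$ at two interior instants $t_1<t_2$. Reflect the arc between them. The result is another minimiser, on which $v$ vanishes at $t_1$ without changing sign. This contradicts Lemma 2 and proves (a).

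A single zero of $v$ reverses the handedness. So a minimiser between shapes as in (b) avoids the equator and is a geodesic of $(D_\rho,g)$.

A simple closed curve in $D_\rho$ made of at most two geodesic arcs would bound a disc. The Gauss-Bonnet formula would give $\int K\ge0$ on that disc, contradicting (3.4). Hence geodesics have no self-intersections, and two points are joined by at most one geodesic arc. Every geodesic arc is thus the unique minimiser between its ends. Finally, the control of least norm producing a given velocity is unique. ∎

### 3.3. Symbolic dynamics for unit total spin

Now let $\rho=1$. The equator consists of the three open sides $x_k=0$. On the $k$th side $S_i=-S_j$, so $S_k$ equals the total spin, and we say that particle $k$ is the *carrier*. The *itinerary* of a trajectory is the list of carriers at its successive coplanar instants.

A sequence $(a_n)_{n\in\mathbb Z}$ in $\{1,2,3\}$ is *admissible* if $a_{n+1}\ne a_n$ for all $n$ and each symbol occurs infinitely often in both directions.

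**Theorem 2.** *Consider three identical particles with a connected coupling graph. Every admissible sequence is the itinerary of an extremal of (2.3), defined for all times, with $\rho=1$, $\sum L_i=0$ and $H=\frac12$. The extremal can be chosen so that each of its segments minimises $J$ among trajectories whose paths in $\Sigma_1$ are homotopic to its own with fixed ends.*

*Proof.* The universal cover $\widetilde\Sigma_1$ is complete, so its closed balls are compact. It is tiled by copies of the triangle with its vertices removed. The lifts of the sides will be called *walls*. They are pairwise disjoint, locally finite and labelled by $1,2,3$. The dual graph of the tiling is a trivalent tree, so each wall separates $\widetilde\Sigma_1$.

For each wall, $v\mapsto-v$ lifts to an isometry that fixes the wall pointwise and exchanges the adjacent tiles. The argument of Theorem 1(a) then gives the following property.

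(∗) *The interior of a non-constant minimiser in $\widetilde\Sigma_1$ meets each wall at most once, and crosses it transversally.*

The sequence $(a_n)$ determines a line of tiles $\mathcal T_n$ in the tree, where the wall $E_n$ between $\mathcal T_{n-1}$ and $\mathcal T_n$ has label $a_n$. Let $\gamma_m$ be a unit-speed minimiser from the centre of $\mathcal T_{-m}$ to the centre of $\mathcal T_m$. By (∗), it crosses exactly the walls $E_{-m+1},\dots,E_m$, in that order. We must keep these curves from escaping towards the punctures.

Let $C_n$ be the part of $\mathcal T_n$ where $x_1,x_2,x_3\le\frac12$. It is compact and contains the midpoints of the three sides, so $C_n$ meets $C_{n+1}$. Because the tiles are congruent, all the $C_n$ have the same diameter $R$.

Call $n$ *good* if $a_{n-1},a_n,a_{n+1}$ are distinct. By admissibility, the good indices are unbounded in both directions. The three sets $\{x_k>\frac12\}$ are open and disjoint, and the $k$th of them misses the $k$th side. A connected arc meeting all three sides therefore cannot lie in their union.

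Consider a unit-speed minimiser that crosses the walls $E_n$ at times $t_n$. For each good $n$ such that $E_{n-1}$ and $E_{n+1}$ are crossed, it follows that the curve visits $C_{n-1}\cup C_n$ at some time $s_n\in[t_{n-1},t_{n+1}]$. For two such indices $n<n'$, minimality gives
$$t_{n'-1}-t_{n+1}\le s_{n'}-s_n\le R\,(n'-n+2). \tag{3.5}$$

Parametrise each $\gamma_m$ so that $t_0=0$. By (3.5), each crossing time $t_n$ remains bounded as $m\to\infty$, and $\gamma_m(0)$ remains in a compact set. The endpoints leave every compact set, so the intervals of definition exhaust $\mathbb R$.

By the Arzelà-Ascoli theorem, a subsequence converges, together with each crossing time, to a unit-speed curve $\gamma:\mathbb R\to\widetilde\Sigma_1$ all of whose segments are minimisers. We call such a curve a *minimising line*.

The line $\gamma$ meets every $E_n$ in order. Its crossing times tend to $\pm\infty$ because the walls are locally finite. It meets no other wall, since it would have to cross that wall twice. By Lemma 2 it defines an extremal of the shape problem. By Lemma 1 this lifts to an extremal of (2.3). The lifted costate annihilates rigid rotations, so $\sum L_i=0$. ∎

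### 3.4. Topological entropy for three and four particles and for chains

The costate conjugate to $\rho$ has no effect on the controls and need not stay bounded. We therefore measure entropy on the motions themselves.

Give the set of state trajectories $t\mapsto(S_1(t),\dots,S_N(t))$ of extremals the topology of uniform convergence on compact intervals. The problem will be called *chaotic* if this set contains a compact subset, invariant under time translation, on which the translation flow has positive topological entropy.

**Theorem 3.** *For identical particles, the problem (2.1)–(2.2) is chaotic in each of the following cases:*

*(a) $N=3$ or $N=4$, with any weights for which the coupling graph is connected;*

*(b) a uniform chain with $N$ divisible by $3$ or by $4$.*

*Proof.* **Three particles.** Let $\mathcal A$ be the subshift of sequences without immediate repetitions in which at least one of any two consecutive indices is good. All these sequences are admissible. Given $a_{n-1}$ and $a_n$, the symbol $a_{n+1}$ is determined by whether $n$ is good. The number of words thus grows like the Fibonacci numbers, and $\mathcal A$ has entropy $\log\varphi$, where $\varphi=(1+\sqrt5)/2$.

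Let $\Lambda\subset T^*\Sigma_1$ be the union of the extremals that lift to minimising lines with itinerary in $\mathcal A$. For such a line and any index $l$, choose good indices $n\in\{l-2,l-1\}$ and $n'\in\{l+2,l+3\}$. Then $[t_l,t_{l+1}]\subset[s_n,s_{n'}]$, and by (3.5) the latter interval has length at most $7R$. Hence successive crossings are at most $7R$ apart, and the trajectory stays within distance $7R$ of the compact set $\{x_1,x_2,x_3\le\frac12\}$.

We claim that $\Lambda$ is compact. Given a sequence in $\Lambda$, suitable lifts of its trajectories have a subsequence converging to a minimising line. By Lemma 2 this line comes from an extremal and avoids the equator on some interval. On that interval the curves are eventually Riemannian geodesics, so their covectors converge. By continuous dependence on initial data, the covectors then converge on every compact interval. Transversality shows that the crossing times and labels converge too. The limit therefore belongs to $\Lambda$.

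The return map to the compact section $\Lambda\cap\{v=0\}$ is a homeomorphism, with continuous return time at most $7R$. By the proof of Theorem 2, the itinerary is a continuous factor map onto $\mathcal A$. Abramov's formula [12] says that the entropy of a suspended invariant measure is that of the base divided by the mean return time. Together with the variational principle, it gives
$$h_{\rm top}(\Lambda)\ge\frac{\log\varphi}{7R}>0 .$$

Lift these extremals by Lemma 1, using every initial configuration of the given shape. A lifted state trajectory determines its initial configuration and, by Lemma 2, its point of $\Lambda$. The lifted trajectories thus form a compact $SO(3)$-bundle over $\Lambda$, which has $\Lambda$ as a factor. This proves the case $N=3$.

**Four particles.** All control fields are tangent to the submanifold of non-collinear configurations with $S_4=-(S_1+S_2+S_3)$. Its quotient by $SO(3)$ is $\Sigma_1$.

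On this submanifold, $X_{k4}$ fixes $S_i$ and $S_j$, and moves $S_k$ by $\dot S_k=-S_k\times(S_i+S_j)$. Hence it acts on $(c_i,c_j,c_k)$ as $(-v,v,0)$, exactly as $X_k$ does. The projected Hamiltonian is (3.3) with $w_k=w_{ij}+w_{k4}$. Connectedness makes at least two of these numbers positive, and the preceding argument applies.

**Chains.** Take one of the extremals just constructed for the uniform chain of three or four particles. Copy its states and costates along the longer chain, reversing the order in alternate blocks:
$$1,2,3,3,2,1,1,2,3,\dots\qquad\text{or}\qquad1,2,3,4,4,3,2,1,\dots$$
At each junction the two spins coincide, so the corresponding $h_{ij}$ vanishes. The sum $\sum L_i$ vanishes as well. These functions enter (2.3) through their squares and so contribute nothing to Hamilton's equations. The copied curve is therefore an extremal, and copying embeds the compact invariant set equivariantly. ∎

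## 4. Integrability of the optimal control of $N$ coupled spinning particles

### 4.1. The classification and the integrable networks

We return to arbitrary $N$, $\lambda_i$, $\mu_i$ and $w_{ij}$. A Hamiltonian with $n$ degrees of freedom is *rationally integrable* if it has $n$ functionally independent first integrals in involution that are rational functions of the states and costates. Complex coefficients are allowed.

**Theorem 4.** *(a) If some particle is coupled to two others, the Hamiltonian (2.3) is not rationally integrable, whatever the spin lengths, magnetic moments and weights.*

*(b) If all magnetic moments are equal, (2.3) is rationally integrable if and only if each particle is coupled to at most one other. In that case the integrals can be chosen polynomial.*

We begin with the "if" part of (b). Suppose that the graph has $r$ components, of which $e$ are pairs and the rest are single particles. Then $N=r+e$. Let $M_a$ be the sum of the $L_i$ over the $a$th component, and take the following functions:

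- $S_i\cdot S_j$ and $h_{ij}=M_a\cdot(S_i+S_j)$, for each coupled pair;
- $|M_a|^2$, for $1\le a\le r$;
- $|M_1+\dots+M_a|^2$, for $2\le a\le r$;
- one Cartesian component of $M_1+\dots+M_r$.

The two functions attached to a pair commute because $X_{ij}(S_i\cdot S_j)=0$. They are invariant under rotations of that pair, so they commute with all the $M_a$. The remaining $2r$ functions are the usual commuting family for the addition of angular momenta.

Generically the $M_a$ and the $2e$ pair functions can be varied independently. We thus have $2e+2r=2N$ independent commuting polynomials, and $H$ is a function of them.

It remains to prove (a). Number the particles so that at least two of $w_1=w_{23}$, $w_2=w_{31}$, $w_3=w_{12}$ are positive, and assume that $H$ is rationally integrable.

### 4.2. A complex scaling limit

The integrals extend to the cotangent bundle of the product of the complex quadrics $\mathcal Q_i=\{S\cdot S=\lambda_i^2\}$. Represent $S\in\mathbb C^3$ by the traceless matrix $\hat S=-\frac{\mathrm i}2S\cdot\boldsymbol\sigma$, where $\boldsymbol\sigma$ denotes the Pauli matrices. Vector products become commutators, and $\det\hat S=S\cdot S/4$.

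For the first three particles we use the realisation of $\mathfrak{sl}_2$ familiar from conformal mechanics:
$$\hat S_i=\begin{pmatrix}\xi_i\eta_i&-\xi_i^2\\ \eta_i^2+\ell_i/\xi_i^2&-\xi_i\eta_i\end{pmatrix},\qquad \psi_i=\begin{pmatrix}\xi_i\\ \eta_i\end{pmatrix},\qquad \ell_i=\frac{\lambda_i^2}4 . \tag{4.1}$$
For $\xi_i\ne0$ this is a local isomorphism into $\mathcal Q_i$. Its cotangent lift is rational and canonical, so $H$ remains rationally integrable in the new variables. For a traceless matrix $A$, the equation $d\hat S_i/dt=[A,\hat S_i]$ becomes
$$\dot\psi_i=A\psi_i+\big(0,\ A_{12}\,\ell_i/\xi_i^3\big)^T . \tag{4.2}$$

Let $\Phi_\epsilon$ be the cotangent lift of the map that sends $\psi_i$ to $\psi_i/\epsilon$ for $i=1,2,3$ and fixes the other spins. It replaces $\ell_i$ by $\epsilon^4\ell_i$ in (4.2). It replaces $\hat S_i$ by $\epsilon^{-2}(\hat S_i^0+O(\epsilon^4))$, where $\hat S_i^0\chi=\det(\chi,\psi_i)\,\psi_i$.

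Pull back the control fields, multiply them by $\epsilon^2$ and let $\epsilon\to0$. The fields multiplying $B$ tend to zero, as do the $X_{ij}$ with $i,j\ge4$. For $i\le3<j$, the limit of $X_{ij}$ is a polynomial field that moves only $S_j$. For cyclic $(i,j,k)$, the limit of $X_k$ is
$$Z_k:\quad\dot\psi_i=-u_k\psi_j,\quad\dot\psi_j=u_k\psi_i,\quad\dot\psi_k=0,\qquad u_k=\det(\psi_i,\psi_j). \tag{4.3}$$
Consequently
$$H_0:=\lim_{\epsilon\to0}\epsilon^4H\circ\Phi_\epsilon=\frac12\sum_{k=1}^3w_k\langle P,Z_k\rangle^2+H', \tag{4.4}$$
where $H'$ is a quadratic form in $P_4,\dots,P_N$ with coefficients polynomial in the states. The function $H_0$ is holomorphic on $T^*(\mathbb C^6\times\prod_{j\ge4}\mathcal Q_j)$.

**Lemma 3.** *If $H$ is rationally integrable, so is $H_0$.*

*Proof.* This is Ziglin's lemma [13], whose proof we repeat for the present grading. For a non-zero rational function or form $F$, write $\Phi_\epsilon^*F=\epsilon^{\nu(F)}(F^0+O(\epsilon))$ with $F^0\ne0$. Since $\Phi_\epsilon$ is canonical, the leading terms of commuting integrals of $H$ are commuting integrals of $H_0$. It remains to make them independent.

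Suppose that $F_1^0,\dots,F_{m-1}^0$ are independent and that $F_m^0$ depends on them. The ideal of relations among these $m$ functions is generated by an irreducible polynomial $G$ involving the last variable. This polynomial is homogeneous, of some degree $d$, for the weights $\nu(F_a)$. Also $\partial_mG$ is not a relation. Therefore
$$\nu(G(F))>d,\qquad\nu(\partial_mG(F))=d-\nu(F_m).$$

Replace $F_m$ by $G(F_1,\dots,F_m)$. The integrals remain independent and in involution. The form $dF_1\wedge\dots\wedge dF_m$ is multiplied by $\partial_mG(F)$, so the non-negative integer
$$\nu(dF_1\wedge\dots\wedge dF_m)-\sum_{a\le m}\nu(F_a)$$
strictly decreases. After finitely many replacements the first $m$ leading terms are independent. Induction on $m$ finishes the proof. ∎

From (4.3) we get $Z_ku_i=-u_ju_k$, $Z_ku_j=u_iu_k$ and $Z_ku_k=0$. Define $\pi:\mathbb C^6\to\mathbb C^3$ by $x_k=u_k^2$. This is a submersion where $u_1u_2u_3\ne0$, and
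$$\pi_*Z_k=2u_1u_2u_3\,(\partial_{x_j}-\partial_{x_i}).$$
With $v=4u_1u_2u_3$, these are precisely the fields (3.1) on the pair of pants (3.2).

Fix $S_4,\dots,S_N$ and consider the submanifold
$$\mathcal M=\Big\{u_1u_2u_3\ne0,\ \ \sum u_k^2=1,\ \ P_\psi=\pi^*p\ \text{ for some }p\in\mathbb C^3,\ \ P_4=\dots=P_N=0\Big\},$$
where $P_\psi$ is the costate of $(\psi_1,\psi_2,\psi_3)$. The term $H'$ vanishes to second order on $\mathcal M$. By Lemma 1(a), applied locally, $\mathcal M$ is invariant under the flow of $H_0$. On it, $(x,p)$ evolves according to
$$\mathcal H=2\,x_1x_2x_3\,Q(p). \tag{4.5}$$

Let $\Pi$ be the complex plane $\sum x_k=1$. Restricting $p$ to $\Pi$ gives a submersion $\mathcal M\to T^*\Pi$, which carries the flow of $H_0$ to that of (4.5).

### 4.3. Monodromy along an extremal of zero energy

We shall use the theorem of Morales-Ruiz and Ramis [14, 15]. Suppose that a holomorphic Hamiltonian system with $n$ degrees of freedom has $n$ meromorphic first integrals in involution. Suppose that they are functionally independent in a neighbourhood of a non-equilibrium phase curve $\Gamma$, though not necessarily on $\Gamma$ itself. Then the identity component of the differential Galois group of the variational equation along $\Gamma$ is abelian.

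The Galois group contains the monodromy and has finitely many components. Under these hypotheses, any two monodromy transformations therefore have positive powers that commute. We now find two that do not.

**The phase curve.** Since $Q$ is positive definite, there are affine coordinates $(z,\zeta)$ on $\Pi$, conjugate to each other at real points, in which $2Q=p_zp_\zeta$. Each $x_k$ is a non-constant real affine function, so it depends on $z$. Thus
$$\mathcal H=U\,p_zp_\zeta,\qquad U=x_1x_2x_3=U_0\prod_{k=1}^3\big(z-z_k(\zeta)\big),$$
where $U_0\ne0$ and the $z_k$ are distinct affine functions.

Let $r_k(\zeta)$ be the residue of $dz/U$ at $z_k$. Then
$$\frac{r_1}{r_2}=-\frac{z_2-z_3}{z_1-z_3}.$$
This ratio is not identically zero. It vanishes at the value of $\zeta$ belonging to the vertex $x=(1,0,0)$, where $z_2=z_3\ne z_1$. So it is not constant, and we can choose $\zeta_0$ at which the $z_k$ are distinct and
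$$r_1r_2'-r_2r_1'\ne0 . \tag{4.6}$$

Consider the solution
$$p_z=0,\qquad p_\zeta=1,\qquad\zeta=\zeta_0,\qquad dt=dz/U ,$$
and let $\Gamma\subset\mathcal M$ be a phase curve of $H_0$ lying over it.

**Two loops.** Choose a base point in the $z$-plane away from the $z_k$. For $k=1,2$, let $\omega_k$ be a loop that runs to a small circle around $z_k$, goes round it twice, and returns along the same path. We check that $\omega_k$ lifts to a closed loop in $\Gamma$.

Since $Q(p)=0$, Hamilton's equations for (4.5) show that the whole vector $p\in\mathbb C^3$ is constant. The controls are then $w_k\langle P,Z_k\rangle=b_ku_1u_2u_3$, with constants $b_k=2w_k(p_j-p_i)$. By (4.3), both $\xi=(\xi_1,\xi_2,\xi_3)$ and $\eta=(\eta_1,\eta_2,\eta_3)$ satisfy the linear equation
$$d\xi=(b_1u_1,b_2u_2,b_3u_3)\times\xi\ \frac{dz}{u_1u_2u_3},\qquad u_k=\sqrt{x_k(z,\zeta_0)} .$$

Near $z_k$, the function $u_k$ is a coordinate on the branched double cover, and $dz/u_k$ is holomorphic. The equation is therefore regular on that cover. After two turns, $\xi$, $\eta$ and $P_\psi=\pi^*p$ return to their initial values, as required.

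**The variational equation.** Along $\Gamma$, the solutions of the variational equation that are tangent to $\mathcal M$ form a monodromy-invariant subspace. This subspace maps equivariantly onto the solutions of the variational equation in $T^*\Pi$. It is enough to show that no positive powers of the two monodromies commute in this quotient.

Linearising Hamilton's equations for $Up_zp_\zeta$ gives
$$\delta\dot p_z=-U_z\,\delta p_z,\qquad\delta\dot\zeta=U\,\delta p_z,\qquad\delta\dot p_\zeta=-U_\zeta\,\delta p_z,\qquad\delta\dot z=U_z\,\delta z+U_\zeta\,\delta\zeta+U\,\delta p_\zeta .$$
Put $(y_1,y_2,y_3,y_4)=(U\delta p_z,\ \delta\zeta,\ \delta p_\zeta,\ \delta z/U)$, $\alpha=dz/U$ and $\beta=U_\zeta\,dz/U^2$. Since $\dot U=UU_z$, the system becomes
$$dy_1=0,\qquad dy_2=y_1\alpha,\qquad dy_3=-y_1\beta,\qquad dy_4=y_2\beta+y_3\alpha .$$

Continuation along a loop with periods $\mathsf a=\oint\alpha$ and $\mathsf b=\oint\beta$ acts by
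$$(y_1,y_2,y_3,y_4)\mapsto(y_1,\ y_2+\mathsf ay_1,\ y_3-\mathsf by_1,\ y_4+\mathsf by_2+\mathsf ay_3+\mathsf cy_1)$$
for some constant $\mathsf c$. When two such maps are composed in the two possible orders, the last components differ by $\pm2(\mathsf a_1\mathsf b_2-\mathsf a_2\mathsf b_1)y_1$.

Since $\beta=-\partial_\zeta\alpha$, the periods of $\omega_k^{m_k}$ are $\mathsf a_k=4\pi\mathrm i\,m_kr_k$ and $\mathsf b_k=-4\pi\mathrm i\,m_kr_k'$. By (4.6), the two monodromies fail to commute for all $m_1,m_2\ge1$. Hence $H_0$ is not rationally integrable, which contradicts Lemma 3. Theorem 4 is proved. ∎

## 5. Conclusions

The control equations and the feedback law of [1] extend to any network with independently controlled couplings, but their integrability by rational functions does not. Among connected networks of at least two particles with equal magnetic moments, only the pair is rationally integrable.

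A single Hamiltonian, (4.5), accounts for both the chaos and the non-integrability found here. Its real form describes three identical spins of unit total spin, where the three punctures force symbolic dynamics. Its complex form occurs in a scaling limit of every network containing two adjacent couplings. The chaos is compatible with a simple description of globally optimal shape transfers for three identical spins, because these cross the equator at most once.

Some questions remain open. Positive entropy has not been proved for chains whose length is divisible by neither 3 nor 4, the first case being $N=5$. Theorem 4 covers those chains, but it concerns rational integrals only. We also do not know whether an admissible itinerary determines its shape extremal uniquely, as it does in [8]. Negative curvature does not settle this, because crossing the singular set of an almost-Riemannian metric can create conjugate points [10].
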